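# A NOTE ON THE TWO-FUNCTION MINIMAX PRINCIPLE WITH NONCONVEX SUBLEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu's minimax inequality for two functions $f\le g$ on $X\times Y$ is extended to an arbitrary compact Hausdorff space $X$. The set $Y$ remains convex, and $f$ remains lower semicontinuous in $x$ and quasi-concave in $y$. The quasi-convexity and upper semicontinuity of $g$ are replaced by acyclicity and comparability conditions on its epigraphical limits. In particular, Liu's and Sion's theorems hold with star-shaped sublevel sets on the compact side, under separate semicontinuity alone. Planar examples show that contractible sublevel sets do not suffice, and that the two-function inequality can fail if star-shaped sets are allowed on the noncompact side or on both sides.

**1.** Liu [12] extended Sion's minimax theorem [20] to a pair of functions $f\le g$ on a product $X\times Y$ of convex sets, with $X$ compact. He assumed (1)–(3) below, and that $g$ is quasi-convex in $x$ and upper semicontinuous in $y$ on polytopes. We remove the linear structure from $X$ and weaken both assumptions on $g$. The terms used are explained after the statement.

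THEOREM 1. *Let $X$ be a nonempty compact Hausdorff space, and let $Y$ be a nonempty convex set of dimension $d\le\infty$ in a real vector space. Let $f,g:X\times Y\to[-\infty,+\infty]$, and put $v=\operatorname{Sup}_{y\in Y}\operatorname{Inf}_{x\in X}g(x,y)$. Assume that*

(1) *$f\le g$;*

(2) *$f(\cdot,y)$ is lower semicontinuous for each $y$;*

(3) *$f(x,\cdot)$ is quasi-concave for each $x$;*

(4) *if $\varphi$ is a limit function of $g$ at a point $y$ and $\varphi\le g_y$, then $\{x:\varphi(x)\le\mu\}$ is acyclic below $d$ for each real $\mu>v$;*

(5) *each limit function $\varphi$ of $g$ at a point $y$ satisfies $\varphi\le g_y$ or $\varphi\ge g_y$.*

*Then*
$$\operatorname{Min}_{x\in X}\operatorname{Sup}_{y\in Y}f(x,y)\le\operatorname{Sup}_{y\in Y}\operatorname{Inf}_{x\in X}g(x,y).\tag{$*$}$$

A *polytope* is the convex hull of a nonempty finite set, with its euclidean topology. We write $g_y$ for the largest lower semicontinuous minorant of $g(\cdot,y)$. A *limit function of $g$ at $y$* is a limit of a net $g_{y_\alpha}$, where $y_\alpha\to y$ in some polytope of $Y$. Here convergence of functions means Vietoris convergence of their epigraphs, also called $\Gamma$-convergence (see Section 2). In particular, $g_y$ is a limit function at $y$.

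Cohomology is Čech cohomology with coefficients in a fixed nonzero abelian group. A compact Hausdorff space is *acyclic below $d$* if it is nonempty and its reduced cohomology vanishes in all degrees less than $d$. For $d=\infty$ we say *acyclic*.

The most concrete case of Theorem 1 concerns *star-shaped* sets, that is, sets $K$ having a point $c$ such that $[c,x]\subset K$ for all $x\in K$.

COROLLARY 1. *Let $X$ be a nonempty compact subset of a real Hausdorff topological vector space, let $Y$ be as above, and let $f,g$ satisfy* (1)–(3). *Suppose that every nonempty set $\{x:g(x,y)<\lambda\}$ has star-shaped closure. Suppose also that, for each polytope $P\subset Y$ and each $y\in P$, at least one of the following holds:*

(a) *for every $x$, the restriction of $g(x,\cdot)$ to $P$ is upper semicontinuous at $y$;*

(b) *the restriction of $g$ to $X\times P$ is lower semicontinuous at every point of $X\times\{y\}$.*

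*Then $(*)$ holds.*

The centres of the star-shaped sets may depend on $y$ and $\lambda$ in any way. Liu's theorem is the case in which the sets are convex and (a) holds everywhere. For $f=g$, the inequality $(*)$ is an equality.

The earlier extensions closest to ours are of three kinds.

The first kind finds inside the map $y\mapsto\{x:g(x,y)<\lambda\}$ a continuous selection, an upper semicontinuous map with compact acyclic values, or a composite of such maps. See Horvath [9], Granas and Liu [5] and Park [17], and, for paraconvex sets, Repovš and Semenov [18]. Under the hypotheses of Corollary 1 there may be no such map, by Example 3 below.

The second kind assumes joint continuity or joint semicontinuity, as in Debreu [3], Bourgin [1], Ha [8] and McClendon [13]. If (b) holds everywhere, then (5) is automatic and (4) concerns only the sublevel sets of $g$ itself. Thus Theorem 1 also contains the known case of a jointly lower semicontinuous $g$ with acyclic sublevel sets.

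The third kind requires connectedness of finite intersections of sublevel sets, as in König [11], Kindler [10], and Greco and Horvath [6]. Star-shaped sets may have disconnected intersections. These theorems also allow more general sets $Y$, and we do not claim to contain them. Ricceri [19] needs only connectedness of the individual sublevel sets, but takes $Y$ to be an interval. For compact $X$, Corollary 2 below extends that principle to every dimension.

Section 2 contains the main argument, and Section 3 deduces the results above. Applications and counterexamples follow in Sections 4 and 5.

**2.** As in [12], the minimax inequality will come from an intersection theorem. For $B\subset X\times Y$, write $B(x)=\{y:(x,y)\in B\}$ and $B(y)=\{x:(x,y)\in B\}$.

THEOREM 2. *Let $X,Y$ be as in Theorem 1. Let $g$ satisfy* (5), *and the acyclicity requirement of* (4) *for one real number $\mu$. Let $B\subset X\times Y$ have nonempty convex sections $B(x)$ and open sections $B(y)$. Then $B$ meets $\{(x,y):g(x,y)<\lambda\}$ for every real $\lambda>\mu$.*

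We first collect the standard facts that are needed. For a compact Hausdorff space $W$, let $\mathcal K(W)$ be the set of its nonempty closed subsets. The Vietoris topology is generated by the sets $\{K:K\subset U\}$ and $\{K:K\cap U\ne\emptyset\}$, with $U$ open. It is compact Hausdorff, the relations $w\in K$ and $K\subset L$ are closed, and union is continuous. Continuous maps of $W$ induce continuous maps of $\mathcal K(W)$. See [14].

Let $\mathcal L$ be the set of lower semicontinuous functions $X\to[-\infty,+\infty]$, identified with their epigraphs in $W=X\times[-\infty,+\infty]$. These epigraphs are exactly the closed sets that contain $X\times\{+\infty\}$ and are carried into themselves by all the maps $(x,t)\mapsto(x,\max(s,t))$. Hence $\mathcal L$ is closed in $\mathcal K(W)$, and so is compact Hausdorff. Moreover:

- the relations $\varphi\le\psi$ and $\varphi(x)\le\mu$ are closed in $(\varphi,\psi)$ and in $(\varphi,x)$ respectively;
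- the operation $(\varphi,\psi)\mapsto\min(\varphi,\psi)$ is continuous;
- for $U$ open in $X$, the set $\{\varphi:\operatorname{Inf}_U\varphi<\lambda\}$ is open, and $\operatorname{Inf}_U g_y=\operatorname{Inf}_U g(\cdot,y)$.

We use the Vietoris–Begle theorem [21, Theorem 6.9.15] in the following form: *a continuous map between compact Hausdorff spaces, all of whose fibres are acyclic below $n$, induces isomorphisms in cohomology in all degrees less than $n$.* Our first lemma is a classical consequence of it, going back to Eilenberg and Montgomery [4].

LEMMA 1. *Let $P$ be an $n$-dimensional polytope, $Z$ a compact Hausdorff space, and $p,q:Z\to P$ continuous maps. If every fibre of $p$ is acyclic below $n$, then $p(z)=q(z)$ for some $z$.*

**Proof.** The case $n=0$ is trivial. For $n\ge1$, identify $P$ with a ball with boundary $S$, and suppose that $p(z)\ne q(z)$ for all $z$. Let $r(z)$ be the point at which the ray from $q(z)$ through $p(z)$ leaves the ball. Then $r:Z\to S$ is continuous and agrees with $p$ on $Z'=p^{-1}(S)$. Consequently
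$$p^*:\tilde H^{n-1}(S)\to\tilde H^{n-1}(Z')$$
factors through $\tilde H^{n-1}(Z)$. By the Vietoris–Begle theorem, this $p^*$ is an isomorphism and $\tilde H^{n-1}(Z)=0$. But $\tilde H^{n-1}(S)\neq0$, a contradiction. q.e.d.

The next lemma is the main step. It treats a possibly discontinuous family of functions by means of probability measures carried by chains of limit functions. These measures play the part of a compact order complex.

LEMMA 2. *Let $P$ be an $n$-dimensional polytope, $\mu$ a real number, and $\gamma:P\to\mathcal L$ any map. Let $\Gamma$ be the closure of the graph of $\gamma$, and put $\Gamma_y=\{\varphi:(y,\varphi)\in\Gamma\}$. Suppose that, for every $y$, each $\varphi\in\Gamma_y$ is comparable with $\gamma(y)$, and that $\{\varphi\le\mu\}$ is acyclic below $n$ whenever $\varphi\in\Gamma_y$ and $\varphi\le\gamma(y)$.*

*Then, for every continuous $T:X\to P$, there are $x_0\in X$ and $\varphi\in\Gamma_{T(x_0)}$ with $\varphi(x_0)\le\mu$.*

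**Proof.** Let $\mathcal M$ be the space of Radon probability measures on $\mathcal L$. It is compact Hausdorff in the weak\* topology. Let $Z$ consist of the triples $(y,\nu,x)\in P\times\mathcal M\times X$ such that

(i) $\operatorname{supp}\nu\subset\Gamma_y$;

(ii) $\operatorname{supp}\nu$ is totally ordered;

(iii) $\varphi(x)\le\mu$ for all $\varphi\in\operatorname{supp}\nu$.

We first show that $Z$ is closed. Let a net $(y_\alpha,\nu_\alpha,x_\alpha)$ in $Z$ converge to $(y,\nu,x)$, and let $\varphi,\psi\in\operatorname{supp}\nu$. The mass of an open set is a lower semicontinuous function on $\mathcal M$. So each neighbourhood of $\varphi$, and each neighbourhood of $\psi$, eventually meets $\operatorname{supp}\nu_\alpha$. Along a subnet we can therefore choose $\varphi_\alpha,\psi_\alpha\in\operatorname{supp}\nu_\alpha$ converging to $\varphi,\psi$. Passing to the limit in closed relations, we find that $(y,\varphi)\in\Gamma$, that $\varphi$ and $\psi$ are comparable, and that $\varphi(x)\le\mu$. Thus $Z$ is closed, and hence compact.

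Next fix $y$. We show that the fibre
$$Z_y=\{(\nu,x):(y,\nu,x)\in Z\}$$
is acyclic below $n$. Put $\theta=\gamma(y)$ and $D=\{\varphi\in\Gamma_y:\varphi\le\theta\}$. Let $M$ be the set of measures in $\mathcal M$ whose support is a totally ordered subset of $D$. The preceding argument shows that $M$ is compact. It contains the point mass $\delta_\theta$ and is star-shaped about it, so it is contractible.

Consider the compact set $Z_y^-=\{(\nu,x)\in Z_y:\nu\in M\}$. For $\nu\in M$, the compact sets
$$\{\psi\in\operatorname{supp}\nu:\psi\ge\varphi\},\qquad \varphi\in\operatorname{supp}\nu,$$
have the finite intersection property. Hence $\operatorname{supp}\nu$ has a largest element $\varphi_\nu$, which lies in $D$. The fibre over $\nu$ of the projection $Z_y^-\to M$ is $\{\varphi_\nu\le\mu\}$, and this set is acyclic below $n$ by hypothesis. By the Vietoris–Begle theorem, $Z_y^-$ is acyclic below $n$.

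Now let $u(\varphi)=\min(\varphi,\theta)$. This is a continuous map of $\mathcal L$, and comparability gives $u(\varphi)\in\{\varphi,\theta\}\cap D$ for $\varphi\in\Gamma_y$. For $(\nu,x)\in Z_y$ and $0\le t\le1$, put
$$\nu_t=(1-t)\nu+t\,u_*\nu,$$
where $u_*\nu$ is the image measure. Then $\nu_t$ is continuous in $(\nu,t)$, and
$$\operatorname{supp}\nu_t\subset\operatorname{supp}\nu\cup u(\operatorname{supp}\nu)\subset\operatorname{supp}\nu\cup\{\theta\}.$$
The last set is a totally ordered subset of $\Gamma_y$, so (i) and (ii) hold for $\nu_t$. Condition (iii) follows from the first inclusion, because $u(\varphi)\le\varphi$. Thus $(\nu_t,x)\in Z_y$. Also $\nu_1\in M$, and $\nu_t=\nu$ if $\nu\in M$. Hence $Z_y^-$ is a deformation retract of $Z_y$, and $Z_y$ is acyclic below $n$.

Lemma 1, applied to $p(y,\nu,x)=y$ and $q(y,\nu,x)=T(x)$, now gives a point $(T(x_0),\nu,x_0)\in Z$. Any $\varphi\in\operatorname{supp}\nu$ has the required properties. q.e.d.

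**Proof of Theorem 2.** We begin as in [12]. Cover $X$ by finitely many sets $B(y_1),\dots,B(y_k)$, and take a partition of unity $\xi_1,\dots,\xi_k$ with $\xi_i=0$ outside $B(y_i)$. Let $P$ be the convex hull of the $y_i$, with a euclidean metric, and define $T:X\to P$ by
$$T(x)=\sum_i\xi_i(x)y_i.$$

Lemma 2 yields only a limit function. To return to $g$ itself, we first reparametrize $P$. For nonempty $J\subset\{1,\dots,k\}$, let $P_J$ be the convex hull of $\{y_i:i\in J\}$. We claim that there are $\delta>0$ and a continuous $h:P\to P$ such that, for all $z$ and $J$,
$$\operatorname{dist}(z,P_J)\le\delta\quad\Longrightarrow\quad h(z)\in P_J.\tag{$**$}$$

If a family of the sets $P_J$ has empty intersection, then the largest of the distances from $z$ to its members has a positive minimum on $P$. There are finitely many families. So, for small $\delta$, the convex set
$$\Psi(z)=\bigcap\{P_J:\operatorname{dist}(z,P_J)\le\delta\}$$
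is nonempty for every $z\in P$. Each $z$ has an open neighbourhood $N_z$ such that $\Psi(z)\subset\Psi(z')$ for all $z'\in N_z$. Choose a finite subcover $\{N_{z_j}\}$, a subordinate partition of unity $\{\eta_j\}$, and points $w_j\in\Psi(z_j)$. Then $h=\sum_j\eta_jw_j$ satisfies $h(z)\in\Psi(z)$, which proves the claim.

Put $\gamma(z)=g_{h(z)}$. Since $h$ is continuous, every member of $\Gamma_z$ is a limit function of $g$ at $h(z)$. Since also $\dim P\le d$, Lemma 2 applies. It gives $x_0$ and $\varphi$ with $(T(x_0),\varphi)\in\Gamma$ and $\varphi(x_0)\le\mu$. Let
$$J=\{i:\xi_i(x_0)>0\},\qquad U=\bigcap_{i\in J}B(y_i).$$
Then $T(x_0)\in P_J$, the set $U$ is an open neighbourhood of $x_0$, and $\operatorname{Inf}_U\varphi<\lambda$.

The graph of $\gamma$ is dense in $\Gamma$, so some $z\in P$ within distance $\delta$ of $T(x_0)$ satisfies $\operatorname{Inf}_U\gamma(z)<\lambda$. Put $y=h(z)$. There is $x\in U$ with $g(x,y)<\lambda$, and $y\in P_J$ by $(**)$. Finally, the convex set $B(x)$ contains $y_i$ for all $i\in J$, so it contains $y$. q.e.d.

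**3.** We can now prove Theorem 1. The minimum in $(*)$ is attained, by (2) and compactness. If $(*)$ fails, choose real numbers $\mu,\lambda$ with
$$v<\mu<\lambda<\operatorname{Min}_{x\in X}\operatorname{Sup}_{y\in Y}f(x,y).$$
By (2) and (3), Theorem 2 applies to $B=\{f>\lambda\}$. It gives a point at which $g<\lambda<f$, contrary to (1). This proves Theorem 1.

The following consequence does not mention limit functions.

COROLLARY 2. *Let $X,Y,d,v$ be as in Theorem 1, and let $f,g$ satisfy* (1)–(3). *Suppose that* (a) *or* (b) *of Corollary 1 holds for each polytope $P\subset Y$ and each $y\in P$. Let $\mathcal A$ be a closed subset of $\mathcal K(X)$ whose members are acyclic below $d$. If the closure of $\{x:g(x,y)<\lambda\}$ belongs to $\mathcal A$ for all $y\in Y$ and all real $\lambda>v$, then $(*)$ holds.*

**Proof.** Let $y_\alpha\to y$ in a polytope $P$, and let $g_{y_\alpha}\to\varphi$. We check (5) first.

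Assume (a), and suppose that $\varphi(x)>\lambda>g(x,y)$ for some $x$ and $\lambda$. Choose an open $U\ni x$ with $\varphi>\lambda$ on $\overline U$. The epigraph of $\varphi$ misses the compact set $\overline U\times[-\infty,\lambda]$, so eventually the epigraph of $g_{y_\alpha}$ misses it too. Thus eventually
$$\operatorname{Inf}_U g(\cdot,y_\alpha)\ge\lambda>\operatorname{Inf}_U g(\cdot,y).$$
This is impossible, since (a) makes $z\mapsto\operatorname{Inf}_U g(\cdot,z)$ upper semicontinuous on $P$ at $y$. Hence $\varphi\le g(\cdot,y)$, and therefore $\varphi\le g_y$.

Assume (b), and let $\lambda<g(x,y)$. For some open $U\ni x$ we eventually have $\operatorname{Inf}_U g_{y_\alpha}\ge\lambda$, whence $\varphi(x)\ge\lambda$. Therefore $\varphi\ge g(\cdot,y)\ge g_y$. This proves (5).

For (4), fix real numbers $\lambda>\mu>v$, and let $K_\alpha$ be the closure of $\{g(\cdot,y_\alpha)<\lambda\}$. Along a subnet, $K_\alpha$ converges to some $K^\lambda\in\mathcal A$. Since $g_{y_\alpha}\le\lambda$ on $K_\alpha$, we have $\varphi\le\lambda$ on $K^\lambda$. If $\varphi(x)\le\mu$, then every neighbourhood of $x$ eventually meets $K_\alpha$, so $x\in K^\lambda$. Thus
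$$\{\varphi\le\mu\}\subset K^\lambda\subset\{\varphi\le\lambda\}.$$
As $\lambda\downarrow\mu$, the nonempty compact sets on the right decrease to the set on the left. That set is therefore nonempty and is the Vietoris limit of the $K^\lambda$. So it belongs to $\mathcal A$, and (4) holds. q.e.d.

**Proof of Corollary 1.** Let $\mathcal A$ be the family of compact star-shaped subsets of $X$. Its members are contractible, so it remains to show that $\mathcal A$ is closed. Let $K_\alpha\to K$, where $K_\alpha$ is star-shaped about $c_\alpha$. We may assume that $c_\alpha\to c\in K$. Given $x\in K$, choose $x_\alpha\in K_\alpha$ converging to $x$ along a subnet. For $0\le t\le1$ we have $tc_\alpha+(1-t)x_\alpha\in K_\alpha$, and hence $tc+(1-t)x\in K$. q.e.d.

REMARKS. (1) If $Y$ is an interval, one may take for $\mathcal A$ the closed family of all nonempty connected compact subsets of $X$. Connected sublevel sets then suffice, as in [19]. In higher degrees acyclicity is not preserved by limits, and Example 1 shows that the limits cannot be ignored.

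(2) For finite $d$, no degree $k$ with $0\le k<d$ can be omitted from condition (4). Let $Y$ be the unit ball of $\mathbb R^d$, let $X$ be the unit sphere of $\mathbb R^{k+1}\subset\mathbb R^d$, and let $f=g=\langle x,y\rangle$. The only limit function at $y$ is $g_y$. Its sublevel sets at positive levels are caps or the whole sphere, so they have reduced cohomology in degree $k$ at most. The two sides of $(*)$ are $1$ and $0$.

(3) Condition (a) was used only through the upper semicontinuity of the functions $\operatorname{Inf}_U g(\cdot,z)$ for open $U$. It may therefore be replaced by this marginal semicontinuity, a notion used in the convex case by Greco and Moschen [7].

(4) The convexity of $B(x)$ entered only in the last line of the proof of Theorem 2. Hence conditions (1) and (3) may be replaced by a single condition of the kind used by Chang and Yen [2]: $\operatorname{Min}_i f(x,y_i)\le g(x,y)$ whenever $y$ lies in the convex hull of $y_1,\dots,y_k$.

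**4.** We extend two of the applications given in [12].

I. *Systems of inequalities.* In [12, Theorem 3] the functions $g_i$ below are required to be convex.

THEOREM 3. *Let $X$ be a nonempty compact subset of a real Hausdorff topological vector space. Let $f_i\le g_i$, $1\le i\le n$, be real functions on $X$, with each $f_i$ lower semicontinuous. Suppose that every convex combination of the $g_i$ has infimum at most $0$, and that its nonempty strict sublevel sets are star-shaped. Then some $x_0\in X$ satisfies $f_i(x_0)\le0$ for all $i$.*

**Proof.** Let $Y$ be the standard simplex in $\mathbb R^n$, and put $f(x,y)=\sum y_if_i(x)$ and $g(x,y)=\sum y_ig_i(x)$. Corollary 1 applies, with (a) holding everywhere, and gives $x_0$ with $f(x_0,\cdot)\le0$. Evaluate at the vertices of $Y$. q.e.d.

II. *Fixed points.*

THEOREM 4. *Let $X$ be a nonempty compact convex subset of a real Hausdorff locally convex space, and let $F:X\to\mathcal K(X)$. Suppose that, whenever $y_\alpha\to y$ in a polytope of $X$ and $F(y_\alpha)\to K$, the set $K$ is comparable with $F(y)$ under inclusion, and is acyclic if it contains $F(y)$. Then, for each neighbourhood $V$ of $0$, there is $y\in X$ with $y\in F(y)+V$.*

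**Proof.** We may take $V$ open and convex. Let $Y=X$, and let $g(x,y)$ be $0$ for $x\in F(y)$ and $1$ otherwise. By compactness of $\mathcal K(X)$, each limit function at $y$ equals $0$ on one of the sets $K$ in the statement and $1$ off it. So Theorem 2 applies with $\mu=1/4$, $\lambda=1/2$ and $B=\{(x,y):y-x\in V\}$. It gives $x\in F(y)$ with $y-x\in V$. q.e.d.

The hypothesis holds if $F$ has star-shaped values and is, at each point, either upper or lower semicontinuous. It also holds if $F$ is upper semicontinuous with acyclic values. In the latter case the graph is closed, and compactness gives an exact fixed point. This is the known acyclic form of Fan's fixed point theorem [12, Theorem 5].

**5.** Three planar examples rule out the obvious further weakenings of Corollary 1. In each we construct disjoint sets $A,B\subset X\times Y$ such that all $A(y)$ and $B(x)$ are nonempty, and all $A(x)$ and $B(y)$ are open. Put
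$$f=1_B,\qquad g=1-1_A.$$
Then $f\le g$, the function $f$ is lower semicontinuous in $x$, and $g$ is upper semicontinuous in $y$. The two sides of $(*)$ are $1$ and $0$, so $(*)$ fails.

EXAMPLE 1. *"Star-shaped" cannot be replaced by "contractible", even if $f=g$.*

Let $X$ be a closed disc, with its boundary identified with $\mathbb R/3\mathbb Z$. Let $Y$ be a triangle with vertices $a_0,a_1,a_2$, and put
$$b_k=\Bigl(1-\frac1k\Bigr)a_1+\frac{a_0+a_2}{2k},\qquad k\ge1.$$
Set $B(x)=Y$ for $x$ in the interior of the disc. On the boundary, set
$$B(x)=\begin{cases}\{a_i\},&x=i\quad(i=0,1,2),\\ [a_i,a_{i+1}],&i<x<i+1\quad(i=0,1),\\ \operatorname{conv}\{a_0,a_2,b_k\},&3-\frac1k<x\le3-\frac1{k+1}.\end{cases}$$
Each $B(x)$ is closed and convex. The sets in the last line increase with $k$. Their union consists of $a_0$, $a_2$ and the points of $Y$ outside $[a_0,a_1]\cup[a_1,a_2]$.

It follows that each $B(y)$ is the open disc together with one open boundary arc. For $y=a_i$ this arc is $(i-1,i+1)$. For $y$ strictly between $a_i$ and $a_{i+1}$, $i=0,1$, it is $(i,i+1)$. For all other $y$ it is $(3-1/k,3)$ for some $k$.

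Let $A$ be the complement of $B$. Then $f=g$, condition (3) holds, and each nonempty sublevel set in $x$ is a closed arc or the whole disc. Condition (4) fails because the arcs $A(b_k)$ converge to the circle.

EXAMPLE 2. *Star-shaped sets cannot be allowed in* (3), *even if $g$ is quasi-convex in $x$.*

Let $X=[-1,1]\times[0,1]$ and $Y=\mathbb R\times[1,\infty)$, with points $x=(r,s)$ and $y=(u,w)$. Define convex subsets of $Y$ by
$$L_0=\{u\le0\},\qquad L_s=\{u<s^2w\}\quad(s>0),\qquad R_s=\{u>10s\}\quad(s\ge0).$$
Let $B(r,s)$ be $L_s$ if $r=1$, $R_s$ if $r=-1$, and $L_s\cup R_s$ otherwise. These sets are star-shaped, since $L_s\cap R_s\ne\emptyset$ for $s>0$ and $L_0\cup R_0=Y$. For fixed $y$, the sets $\{s:y\in L_s\}$ and $\{s:y\in R_s\}$ are open in $[0,1]$, so $B(y)$ is open.

Define $A$ by the three conditions
$$\tfrac12<sw<2,\qquad r=-1\ \text{ if }\ uw\le4,\qquad r=1\ \text{ if }\ uw\ge5.$$
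Each $A(y)$ is nonempty and convex, and each $A(x)$ is open.

Let $(x,y)\in A$, so that $s>0$. If $y\in L_s$, then $uw<s^2w^2<4$, and so $r=-1$. If $y\in R_s$, then $uw>10sw>5$, and so $r=1$. But membership of $B$ requires either $y\in L_s$ with $r\ne-1$, or $y\in R_s$ with $r\ne1$. Hence $A\cap B=\emptyset$.

Here $Y$ has to be noncompact. For compact $Y$, Corollary 1 would apply to the pair $-g\le-f$ with the variables interchanged.

EXAMPLE 3. *Star-shaped sets cannot be allowed on both sides, even if $X$ and $Y$ are compact.*

Let $X=Y$ be the triangle $\Delta=\{(rs,r):0\le r\le1,\ |s|\le1\}$. We use $r,s$ as coordinates away from the vertex $0$. Put
$$O=\{\tfrac13<r<\tfrac23,\ 0<s<\tfrac12\},\qquad W_t=\{x\in\Delta\setminus\{0\}:0<s(x)\le t\}.$$

Define $\rho$ on $\partial\Delta$ as the restriction of an affine map that permutes the vertices cyclically. Define it on $\partial O$ as an orientation-preserving homeomorphism onto $\partial\Delta$ that takes the side $s=0$ of $O$ onto the side $r=1$ of $\Delta$. Both maps have degree one. So they extend over the annulus $\Delta\setminus O$ to a continuous map $\rho:\Delta\setminus O\to\partial\Delta$.

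For $p\in\partial\Delta$, let $N(p)$ be the open arc of $\partial\Delta$ with midpoint $p$ and length $2\varepsilon$, where $0<\varepsilon<1/2$. It contains at most one vertex, so it is star-shaped. It misses $W_{1/2}$ if $p$ lies on a side through $0$. Since $\rho\circ\rho$ has no fixed point on $\partial\Delta$, we can fix $\varepsilon$ so small that no $x,y\in\partial\Delta$ satisfy both $x\in N(\rho(y))$ and $y\in N(\rho(x))$. Define
$$\Phi(y)=\begin{cases}\Delta\setminus W_{s(y)},&y\in O,\\ N(\rho(y)),&y\notin O.\end{cases}$$
All values of $\Phi$ are star-shaped, those in the first line about $0$.

We check that $x\in\Phi(y)$ implies $x\in\Phi(y')$ for all $y'$ near $y$. If $y\in O$, then either $x\notin W_{1/2}$ or $s(x)>s(y)$, and the claim is clear. If $y\notin O$, continuity of $\rho$ settles the points $y'\notin O$. For $y'\in O$ we need only consider $y\in\partial O$ and $x\in W_{1/2}$. In that case $\rho(y)$ lies on the side $r=1$, so $s(y)=0<s(x)$. Hence $s(y')<s(x)$ for $y'$ near $y$, as required.

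Let $A=\{(x,y):x\in\Phi(y)\}$ and $B=\{(x,y):y\in\Phi(x)\}$, and suppose that $(x,y)\in A\cap B$. If either point lies outside $O$, then both lie on $\partial\Delta$, contrary to the choice of $\varepsilon$. If both lie in $O$, then $s(x)>s(y)>s(x)$. So $A\cap B=\emptyset$.

In particular, $\Phi$ has no fixed point. By the theorems of Brouwer and of Eilenberg and Montgomery, and their extension to composites (see [17]), $\Phi$ contains no continuous selection and no composite of upper semicontinuous maps with compact acyclic values. Yet $\Phi(y)=\{x:g(x,y)<1\}$, and $g$ satisfies all the conditions imposed on it in Corollary 1. Thus $(*)$ holds for this $g$ and every $f$ satisfying (1)–(3), although the selection used in Liu's proof does not exist.
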